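# Inexact feasibility pump with constant-factor projections for convex MINLP in fixed integer dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed integer nonlinear programming; Feasibility pump; Inexactness; Oracle complexity; Lattice width

## Abstract

The feasibility pump searches for a feasible point of a convex mixed integer nonlinear program (MINLP) by projecting integer points onto the continuous relaxation. Li and Liu proved that a version with inexact projections does not cycle when its KKT residuals are small enough. Their theorem does not guarantee a correct answer, and it bounds the number of projections only by the number of integer assignments.

We first show that their condition on the residuals can be dropped. We then change the master step. Suppose that there is a fixed number $n\ge2$ of integer variables with range $[0,R]$, and that each projection returns a point of the relaxation at most $\kappa$ times as far away as the nearest one, where $2\le\kappa\le R$. The new pump finds a feasible point or proves infeasibility after $O(\kappa^{n-1}\log R)$ projections, without multipliers, derivatives or constraint qualifications. Every deterministic method that sees the constraints only through such projections of integer points needs $\Omega(\kappa^{n-1}\log R/\log\kappa)$ of them. If only the approximate distance is returned, the optimal number is $\Theta(\kappa^{n}\log R/\log\kappa)$.

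## 1. Introduction

A convex mixed integer nonlinear program has the form

$$
\text{(MINLP)}\quad\begin{cases}\min & F(x,y)\\ \text{s.t.} & G(x,y)\le0,\\ & x\in X\cap\mathbb Z^n,\ y\in Y,\end{cases}
$$

where $X\subseteq[0,R]^n$ is a polytope, $R\ge2$, $Y$ is a polyhedron, and $G_1,\dots,G_m$ are convex. We look for a feasible point, so $F$ plays no further part. We assume that $X\cap\mathbb Z^n$ and the continuous relaxation

$$S=\{(x,y)\in X\times Y: G(x,y)\le0\}$$

are nonempty. Norms without a subscript are Euclidean.

The feasibility pump (FP) of Fischetti, Glover and Lodi [4] was carried over to (MINLP) by Bonami et al. [2]. A mixed integer linear master problem proposes an integer point $\bar x$, which is projected by solving

$$
\text{(NLP)}\qquad f(\bar x)=\inf\{\|x-\bar x\|:(x,y)\in S\}.
$$

The function $f$ is the distance to a convex set, so it is convex. Bonami et al. proved non-cycling results for exact projections. Building on Li and Vicente [11], Li and Liu [10] allowed inexact projections and perturbed the cuts of the master problem by the KKT residuals. Their main theorem excludes cycling under a smallness condition that couples every pair of iterations. The resulting iteration bound is $|X\cap\mathbb Z^n|$, which can be of order $R^n$. More recently, Tamm and Kronqvist [14] showed that outer approximation can need very accurate subproblem solutions in order to separate. They also proved finite convergence of a fallback scheme, without an iteration bound.

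In fixed dimension, bounds logarithmic in $R$ are known for exact information, namely separating hyperplanes [1] or comparisons of function values [3]. Kerger et al. [8] treat first-order oracles with small additive errors, also with integer variables. They obtain approximate solutions, and for inexact separation they assume strict feasibility. Singer and Vondrák [13] prove lower bounds in high dimension for function values with relative errors. To our knowledge, none of this work gives an exact method with a logarithmic bound when the subproblems are solved only within a large factor.

We prove the following results. All constants in $O$, $\Omega$ and $\Theta$ depend only on $n$.

1. The algorithm of [10] does not cycle, whatever the residuals are. However, it can wrongly report infeasibility with arbitrarily small residuals.
2. If the value of (NLP) is known within a factor $\kappa\in[2,R]$, a pump with a different master step decides feasibility after $O(\kappa^n\log R/\log\kappa)$ subproblems.
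3. If $n\ge2$ and the solver also returns a point of $S$ achieving this factor, then $O(\kappa^{n-1}\log R)$ subproblems suffice. This is our main result.
4. Among deterministic methods that use only such solves at integer points, the bound in 2 is optimal, and the bound in 3 is optimal up to a factor $O(\log\kappa)$.

A relative guarantee forces the solver to recognize feasible assignments. Remark 4.2 covers an additional absolute error. We count solves of (NLP) only, and do not analyze the arithmetic cost of the master step.

Two ideas in the construction are classical. Excluding regions by convexity from function values goes back to Nemirovski and Yudin [12], and branching on a direction of small lattice width is due to Lenstra [9].

Sect. 2 treats arbitrary residuals. Sects. 3 and 4 treat the two kinds of approximate solver, Sect. 5 gives the lower bounds, and Sect. 6 contains final remarks.

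## 2. Inexact feasibility pump when the residuals are arbitrary

In this section $G$ is differentiable. At iteration $k$, the algorithm of [10] projects $\bar x^k$ inexactly. It obtains $(\tilde x^k,\tilde y^k)$ and multipliers $\mu^k\ge0$, with residuals

$$
\binom{u^k}{v^k}=\frac1{\|\tilde x^k-\bar x^k\|}\binom{\tilde x^k-\bar x^k}{0}+\sum_{j=1}^m\mu_j^k\nabla G_j(\tilde x^k,\tilde y^k),\qquad w_j^k=\mu_j^kG_j(\tilde x^k,\tilde y^k).\tag{1}
$$

All later master problems contain, for $j=1,\dots,m$, the cuts

$$
\left[\nabla G_j(\tilde x^k,\tilde y^k)-\frac1{\|\mu^k\|_1}\binom{u^k}{v^k}\right]^{\top}\binom{x-\tilde x^k}{y-\tilde y^k}+G_j(\tilde x^k,\tilde y^k)\le b_j^k,\tag{2}
$$

where $b_j^k=w_j^k/\mu_j^k$ if $\mu_j^k>0$, and $b_j^k=0$ otherwise. These formulas presuppose $\tilde x^k\ne\bar x^k$ and $\mu^k\ne0$.

**Theorem 2.1.** *For residuals of any size, every $(x,y)$ satisfying (2) satisfies*

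$$\|x-\bar x^k\|^2\ge\|x-\tilde x^k\|^2+\|\tilde x^k-\bar x^k\|^2 .$$

*In particular, $\bar x^i\ne\bar x^k$ for all $i>k$.*

**Proof.** Add the inequalities (2) with weights $\mu_j^k$. The constant terms on both sides sum to $\sum_jw_j^k$ and cancel. By (1), what remains is

$$(\bar x^k-\tilde x^k)^\top(x-\tilde x^k)\le0.\tag{3}$$

Now expand $\|(x-\tilde x^k)-(\bar x^k-\tilde x^k)\|^2$. □

So the non-cycling theorem of [10] holds without Assumption 2.1 of that paper. Inequality (3) is the additional cut of the enhanced pump in [2]. It is valid for exact projections, but need not be valid for inexact ones.

**Example 2.1.** Let $X=[0,3/2]$ and $G(x)=(x-2)^2-1$, with no continuous variables. Take $\bar x^0=0$, $\tilde x^0=1+\varepsilon$ and $\mu^0=1/(2-2\varepsilon)$, where $0<\varepsilon<1/2$. Then $u^0=0$, and $w^0\to0$ as $\varepsilon\to0$. The cut (2) is $x\ge1+\varepsilon$. The master problem becomes infeasible, although $x=1$ is feasible. The assumption of [10] concerns pairs of iterations and does not exclude this run.

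We therefore give up these cuts in the rest of the paper.

## 3. Inexact feasibility pump when only approximate distances are returned

**Assumption 3.1.** There is a known $\kappa\ge2$ such that, at each $\bar x\in X\cap\mathbb Z^n$, the solver does one of two things. Either it *accepts* $\bar x$ and returns $y$ with $(\bar x,y)\in S$, or it returns a number $\varphi(\bar x)>0$ with

$$f(\bar x)\le\varphi(\bar x)\le\kappa f(\bar x).$$

All algorithms below stop at the first acceptance. Values are stored, so no subproblem is solved twice. A *zero* is a point of $X\cap\mathbb Z^n$ at which $f=0$. Every feasible assignment is a zero, and the solver must accept every zero.

Increasing $\kappa$ by a factor bounded in terms of $n$, we assume in Sects. 3 and 4 that

$$\kappa=h^4,\qquad h=2^r,$$

where the integer $r$ is sufficiently large in terms of $n$.

Let $1\le d\le n$, let $B$ be the unit ball of $\mathbb R^d$, and let $\Lambda$ be a translate of a full-rank lattice, with dual lattice $\Lambda^*$. For a bounded set $A$ put

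$$
\operatorname{wd}(A,c)=\sup_{x,x'\in A}c^\top(x-x'),\quad \operatorname{wd}_2(A)=\min_{\|c\|=1}\operatorname{wd}(A,c),\quad \operatorname{wd}_\Lambda(A)=\inf_{c\in\Lambda^*\setminus\{0\}}\operatorname{wd}(A,c).
$$

The empty set has width zero. We use two classical facts.

* *John's theorem* [6]. Every convex body $L\subseteq\mathbb R^d$ satisfies $q+E\subseteq L\subseteq q+dE$ for some point $q$ and some ellipsoid $E$ centered at the origin. We call $q+E$ a John ellipsoid of $L$.
* *The flatness theorem* (see [7]). There is $\omega=\omega(n)\ge1$ such that every convex body $L$ disjoint from $\Lambda$ has $\operatorname{wd}_\Lambda(L)\le\omega$.

The main step reduces a $d$-dimensional polytope $K\subseteq X$ with integer vertices. Choose coordinates on its affine hull so that $B\subseteq K\subseteq dB$, and let $\Lambda$ be the set of integer points of this affine hull. The function $f$ remains convex in these coordinates. Define

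$$\theta(A)=\min\{h\operatorname{wd}_2(A),\ \operatorname{wd}_\Lambda(A)/\kappa\},\qquad\gamma=65n^2\omega,$$

and call $A$ *thick* if $\theta(A)\ge\gamma$. The function $\theta$ is monotone and translation invariant, and $\theta(tA)=|t|\theta(A)$.

**Lemma 3.1.** *(a) For $t\ge0$ we have $\theta(A+(t/h)B)\le\theta(A)+2t$.*

*(b) If $q+E$ is a John ellipsoid of a thick convex body, then $E\supseteq(4d/h)B$, and every translate of $E/(64\kappa)$ meets $\Lambda$.*

**Proof.** (a) This is clear if $\theta(A)=h\operatorname{wd}_2(A)$. Otherwise $A$ is full-dimensional, and some nonzero $c\in\Lambda^*$ satisfies

$$0<\operatorname{wd}(A,c)/\kappa=\theta(A)\le h\operatorname{wd}(A,c)/\|c\|.$$

Hence $\|c\|\le h\kappa$, and adding $(t/h)B$ increases $\operatorname{wd}(A,c)$ by at most $2t\kappa$.

(b) We have $\theta(E)\ge\gamma/d$. Thus $\operatorname{wd}_2(E)\ge8d/h$ and $\operatorname{wd}_\Lambda(E/(64\kappa))>\omega$. □

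Partition $\mathbb R^d$ into half-open grid cubes of side $h^{-2}$. The $O(h^{2d})$ cubes that meet $K\cap\Lambda$ are called *cells*. Each cell is divided into $h^d$ *subcells* of side $h^{-3}$. Each cell $Z$ will have an *anchor* $a_Z$, an evaluated point within distance $h^{-2}$ of $Z$. Thus

$$\|z-a_Z\|\le2dh^{-2}\le 1/h\qquad(z\in Z).\tag{4}$$

Let $L(t)$ be the convex hull of the points evaluated during the current reduction that have $\varphi\le t$. By convexity, $f\le t$ on $L(t)$.

Suppose that $L(\infty)$ is thick. Let $\tau>0$ be the least $t$ for which $L(t)$ is thick. The convex hull $L^-$ of the evaluated points with $\varphi<\tau$ is then not thick. A cell is *high* if $\varphi(a_Z)\ge\tau$, and its *index* is

$$j=\min\{r,\lfloor\log_2(\varphi(a_Z)/\tau)\rfloor\}.$$

Near a zero there is a small convex body on which the solver must report values well below the anchor value. The next lemma places test points in these bodies. For cells of larger index the bodies can be stretched further, and this makes the total cost a geometric series.

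**Lemma 3.2.** *For each subcell $Z'$ of a high cell $Z$ of index $j$, one can construct from the recorded values a test set $P(Z')\subseteq K\cap\Lambda$, lying within distance $h^{-2}$ of $Z$, with the following properties.*

*(a) If $Z'\cap K$ contains a zero, then $\kappa f(p)<2^{j-1}\tau$ for some $p\in P(Z')$.*

*(b) If one subcell is chosen in each high cell, their test sets have $O(\kappa^d/h^d)$ points in total.*

**Proof.** Let $q+E$ and $q_j+E_j$ be John ellipsoids of $L(\tau)$ and $L(2^{j+1}\tau)$. Lemma 3.1(b) applies to both. For $j<r$ define

$$
D_Z=\frac{E_j}{32\kappa}+\frac{2^j}{8\kappa}[-1,1](q-a_Z),\qquad t_Z(z)=z+\frac{q_j-z}{16\kappa}+\frac{2^j}{8\kappa}(q-z).
$$

For $j=r$ define

$$
D_Z=\frac{h}{4\kappa}E,\qquad t_Z(z)=z+\frac h{4\kappa}(q-z).
$$

Let $z\in Z\cap K$. If $j<r$, each point of $t_Z(z)+D_Z$ has the form

$$
z+\frac1{16\kappa}\Big(q_j+\frac e2+2^{j+1}\xi(z-a_Z)-z\Big)+\frac{2^j(1+\xi)}{8\kappa}(q-z),\qquad e\in E_j,\ |\xi|\le1 .
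$$

By (4), the vector $2^{j+1}\xi(z-a_Z)$ has norm at most $2d/h$, so it lies in $E_j/2$. The displayed point is therefore a convex combination of $z$, a point of $L(2^{j+1}\tau)$ with weight $1/(16\kappa)$, and $q$ with weight at most $2^j/(4\kappa)$. If $j=r$, each point of $t_Z(z)+D_Z$ is a convex combination of $z$ and a point of $L(\tau)$ with weight $h/(4\kappa)$. In both cases

$$t_Z(z)+D_Z\subseteq K\cap(z+dh^{-3}B),\tag{5}$$

and

$$f(z)=0\ \Longrightarrow\ \kappa f\le\tfrac38\,2^j\tau\ \text{ on }t_Z(z)+D_Z.\tag{6}$$

Choose a maximal family $z_1,\dots,z_N\in Z'\cap K$ for which the sets $t_Z(z_i)+D_Z/4$ are pairwise disjoint. By (5),

$$N=O(h^{-3d}/\operatorname{vol}D_Z).\tag{7}$$

By Lemma 3.1(b), each set $t_Z(z_i)+D_Z/2$ contains a point $p_i\in\Lambda$. Put $P(Z')=\{p_1,\dots,p_N\}$. By (5), these points lie in $K$ and within distance $h^{-2}$ of $Z$.

For any $z\in Z'\cap K$, maximality and the symmetry of $D_Z$ give an $i$ with $t_Z(z_i)\in t_Z(z)+D_Z/2$. Then $p_i\in t_Z(z)+D_Z$, and (6) proves (a).

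For (b), by (7) it suffices to show that

$$\sum_{Z\text{ high}}1/\operatorname{vol}D_Z=O(\kappa^dh^{2d}).\tag{8}$$

Cells of index $r$ have $D_Z\supseteq B/\kappa$, so they contribute $O(\kappa^dh^{2d})$.

Fix $j<r$, and let $\|\cdot\|_{E_j}$ be the norm with unit ball $E_j$. Since $D_Z$ is the sum of an ellipsoid and a segment,

$$\operatorname{vol}D_Z=\Omega\big(\kappa^{-d}(1+2^j\|a_Z-q\|_{E_j})\operatorname{vol}E_j\big).$$

If $\rho\ge1/h$ and $\|a_Z-q\|_{E_j}\le\rho$, then $Z\subseteq q+2\rho E_j$ by (4) and Lemma 3.1(b). There are at most $(2\rho)^dh^{2d}\operatorname{vol}E_j$ such cells.

Consequently, the cells of index $j$ with $\|a_Z-q\|_{E_j}\le2^{-j/2}$ contribute $O(2^{-jd/2}\kappa^dh^{2d})$ to (8). The others satisfy $2^{-j/2}<\|a_Z-q\|_{E_j}\le2d$, because $a_Z,q\in L(2^{j+1}\tau)$. They contribute $O(2^{-j/2}\kappa^dh^{2d})$. Summing over $j$ gives (8). □

**Algorithm 3.1** *(Reduction of $K$).*

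**Initialization.** In each cell $Z$, evaluate a point $a_Z\in Z\cap K\cap\Lambda$. If $L(\infty)$ is not thick, return $K\cap\Lambda$. Otherwise record the current $\tau$ and $L^-$ as $\tau_0$ and $L_0^-$.

**REPEAT** the following *sweep*:

1. Recompute $L(\cdot)$, $\tau$ and $L^-$, and keep them fixed during the sweep. If $\tau<\tau_0/\kappa$, return $K\cap\Lambda\cap(L_0^-+(2d/h)B)$.
2. For each high cell $Z$ that has an undeleted subcell, choose such a subcell $Z'$ and evaluate $P(Z')$. Let $j$ be the index of $Z$. If some $p\in P(Z')$ has $\varphi(p)<2^{j-1}\tau$, replace $a_Z$ by $p$. Otherwise delete $Z'$.

**UNTIL** $2(d+1)h^d+1$ sweeps have been made. Then return the points of $K\cap\Lambda$ in undeleted subcells.

**Lemma 3.3.** *Algorithm 3.1 makes $O(\kappa^d)$ solver calls. Unless a point is accepted, it returns a set $A'\subseteq K\cap\Lambda$ that contains all zeros in $K$ and satisfies $\theta(A')\le\gamma_1:=n(\gamma+4)$.*

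**Proof.** The number of calls follows from Lemma 3.2(b). We consider the three ways of returning.

Suppose first that the algorithm returns during initialization. Then $A'\subseteq L(\infty)+B/h$ by (4), so $\theta(A')\le\gamma+2$.

Suppose next that it returns in step 1. Then $\theta(A')\le\gamma+4d$. Let $z\in K$ be a zero, and let $q+E$ be a John ellipsoid of $L(\tau)$. The body $z+(q+E-z)/h$ lies in $K$, and $f\le\tau/h$ on it. It contains a ball of radius $4dh^{-2}$, and hence a whole grid cube. Since $E\subseteq dB$, this cube contains a translate of $E/(64\kappa)$, so it is a cell. Its initial anchor $p$ satisfies

$$\varphi(p)\le\kappa\tau/h<\tau_0,\qquad\|p-z\|\le2d/h.$$

Thus $p\in L_0^-$ and $z\in A'$.

Finally, suppose that all sweeps are completed. By Lemma 3.2(a), no zero in $K$ has been deleted. The level $\tau$ never increases. So the first replacement of an anchor gives it a value below $h\tau_0/2$, and each later replacement at least halves its value. A cell is treated in step 2 only if its anchor value is at least $\tau_0/\kappa$. Each cell therefore has at most $5r\le h^d$ replacements and at most $h^d$ deletions, and it is treated in at most $2h^d$ sweeps.

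Take any $d+1$ points of $A'$. There is a sweep in which none of their cells is treated. These cells have undeleted subcells, so in that sweep their anchors lie in $L^-$. By (4) and Lemma 3.1(a), the simplex spanned by the points has $\theta\le\gamma+2$.

If $A'$ is not full-dimensional, then $\theta(A')=0$. Otherwise let $\Delta$ be a simplex of largest volume with vertices in $A'$. The barycentric coordinates of every point of $A'$ with respect to $\Delta$ are at most 1, so $A'$ lies in a translate of $-d\Delta$. Hence $\theta(A')\le d(\gamma+2)$. □

**Algorithm 3.2** *(Pump with approximate distances on an affine subspace $H$).*

**Initialization.** Start a list with the single set $X\cap H\cap\mathbb Z^n$.

**REPEAT**

1. Remove a set $A$ from the list. If $|A|\le1$, evaluate its point, if any, and skip steps 2 and 3.
2. Apply Algorithm 3.1 to $K=\operatorname{conv}A$, obtaining $A'$.
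3. If $\operatorname{wd}_\Lambda(A')\le\gamma_1\kappa$, split $A'$ into its sections by at most $\gamma_1\kappa+1$ parallel hyperplanes of $\operatorname{aff}K$, and add them to the list. Otherwise add $A'$ to the list.

**UNTIL** the list is empty. Then report that $H$ contains no feasible assignment.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 3.2 finds a feasible point of (MINLP) with $x\in H$, or correctly reports that there is none, after*

$$O\big(\kappa^{\dim H}(1+\log R/\log\kappa)\big)$$

*solver calls, all at distinct integer points. The choice $H=\mathbb R^n$ decides feasibility of (MINLP).*

**Proof.** By Lemma 3.3, no zero leaves the list before an acceptance. This gives correctness.

Put $\ell=1+\log R/\log\kappa$ and $d=\dim K$. If $A'$ is not split, then it has dimension $d$ and $\operatorname{wd}_2(A')\le\gamma_1/h$. Since $B\subseteq K\subseteq dB$ and $h$ is large,

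$$\operatorname{vol}(\operatorname{conv}A')\le O(1/h)\operatorname{vol}K\le\kappa^{-1/8}\operatorname{vol}K .$$

In the original coordinates, a $d$-dimensional polytope in $X$ with integer vertices has volume between $1/d!$ and $O(R^d)$. So a split occurs after $O(\ell)$ reductions.

Let $N_d$ be the largest number of calls caused by a set of dimension at most $d$. Then $N_0\le1$ and $N_d\le O(\kappa^d\ell)+O(\kappa)N_{d-1}$. Hence $N_d=O(\kappa^d\ell)$. □

## 4. Inexact feasibility pump when feasible approximate projections are returned

In [10] the inexact projections belong to $S$. We now use this property to lower the exponent of $\kappa$. Throughout this section $n\ge2$.

**Assumption 4.1.** There is a known $\kappa\ge2$ such that, at each $\bar x\in X\cap\mathbb Z^n$, the solver returns $(\tilde x,\tilde y)\in S$ with $\|\tilde x-\bar x\|\le\kappa f(\bar x)$.

This implies Assumption 3.1, with $\varphi=\|\tilde x-\bar x\|$ and acceptance when $\tilde x=\bar x$. Moreover, the first call gives a point $s=\tilde x\in X$ with $f(s)=0$. Then $f$ vanishes on the segment from $s$ to any zero, so one evaluation can test a long thin tube. The difficulty is that such a tube may contain no integer point.

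**Lemma 4.1.** *There is $\Gamma=\Gamma(n)\ge\omega$ with the following property. Let $K\subseteq X$ be an $n$-dimensional convex body containing $s$. With $O(\kappa^{n-1})$ calls, one obtains either an acceptance or a convex body $K'$ with $s\in K'\subseteq K$ and $\operatorname{vol}K'\le\frac12\operatorname{vol}K$, such that every zero $z\in K\setminus K'$ satisfies*

$$\operatorname{wd}(K,c)\le\Gamma\kappa\quad\text{and}\quad|c^\top(z-s)|\le\Gamma\qquad\text{for some }c\in\mathbb Z^n\setminus\{0\}.\tag{9}$$

**Proof.** Choose coordinates with $B\subseteq K\subseteq nB$, and let $\Lambda$ be the image of $\mathbb Z^n$. In these coordinates (9) has the same form, with $c\in\Lambda^*\setminus\{0\}$. Fix $\delta=\delta(n)\in(0,1)$ such that every slab of width $3\delta$ meets $nB$ in volume at most $\frac12\operatorname{vol}B$. Put $\rho=\delta/(2n)$.

Let $U$ be a $\rho/(12n\kappa)$-net of the unit sphere with $O(\kappa^{n-1})$ points. Let $V$ be a $\rho/(6\kappa)$-net of $(n/\kappa)B$ with $O(1)$ points. Consider the $O(\kappa^{n-1})$ tubes

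$$
s+o+\Big[\frac{i\delta}4,\frac{(i+1)\delta}4\Big]\nu'+\frac\rho{6\kappa}B,\qquad\nu'\in U,\ o\in V,\ i=0,\dots,\lfloor8n/\delta\rfloor.\tag{10}
$$

Evaluate one point of $K\cap\Lambda$ in each tube that contains one. Also evaluate a subset of $K\cap\Lambda$ of size $O(1)$ that is a $\delta$-net of $K\cap\Lambda$.

Let $L(t)$ be the convex hull of $s$ and those of these points that have $\varphi\le t$. Let $\tau>0$ be the least $t$ with $\operatorname{wd}_2(L(t))\ge\delta$, and put $\tau=\infty$ if there is none. Let $L^-$ be the convex hull of $s$ and the points with $\varphi<\tau$. Define

$$K'=K\cap(L^-+\delta B).$$

This is a convex body containing $s$. Its Euclidean width is less than $3\delta$, which gives the volume bound. If $\tau=\infty$, then $K'\supseteq K\cap\Lambda$ and we are done.

Otherwise $L(\tau)$ contains a ball $q+\rho B$, by John's theorem. Let $z\in K\setminus K'$ be a zero. Then $\|z-s\|>\delta$. Put $\nu=(z-s)/\|z-s\|$ and

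$$
T=s+\frac{q-z}{2\kappa}+\Big[\|z-s\|-\frac\delta2,\ \|z-s\|\Big]\nu+\frac\rho{2\kappa}B.
$$

Each point of $T$ is a convex combination of $z$, of $s$ with weight at most $1/2$, and of a point of $q+\rho B$ with weight $1/(2\kappa)$. Hence $T\subseteq K$, and $\kappa f\le\tau/2$ on $T$. Also, each point of $T$ is within distance $\delta/2+n/\kappa\le\delta$ of $z$. If one of our evaluated points were in $T$, it would lie in $L^-$, and $z$ would lie in $K'$. So $T$ contains none of them.

Choose $\nu'\in U$ nearest to $\nu$ and $o\in V$ nearest to $(q-z)/(2\kappa)$. Choose $i$ so that the interval in (10) lies in the interval defining $T$. The errors due to $\nu'$ and $o$ are each at most $\rho/(6\kappa)$, so this tube lies in $T$. It therefore contains no point of $\Lambda$. The flatness theorem gives a nonzero $c\in\Lambda^*$ with

$$\frac\delta4|c^\top\nu'|+\frac\rho{3\kappa}\|c\|\le\omega.$$

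It follows that $\operatorname{wd}(K,c)\le2n\|c\|\le6n\omega\kappa/\rho$, and

$$|c^\top(z-s)|\le2n\big(|c^\top\nu'|+\|c\|\,\|\nu-\nu'\|\big)\le8n\omega/\delta+\omega/2 .$$

Thus (9) holds with $\Gamma=6n\omega/\rho$. □

The points satisfying (9) will be searched with Algorithm 3.2. In view of Theorem 3.1, we define the *weight* of a family of affine subspaces $H$ as $\sum_H\kappa^{\dim H}$.

We use Henk's inequality [5]. If a norm has successive minima $\lambda_1\le\dots\le\lambda_d$ on a $d$-dimensional lattice, then at most $2^{d-1}\prod_l(2t/\lambda_l+1)$ lattice vectors have norm at most $t$.

**Lemma 4.2.** *Let $K\subseteq\mathbb R^d$ be compact and convex, $1\le d\le n$. Suppose that at least $i\ge1$ vectors $c\in\Lambda^*$ satisfy $\operatorname{wd}(K,c)\le\Gamma\kappa$. Then $K\cap\Lambda$ is covered by affine subspaces of total weight $O(\kappa^d/i+\kappa^{d-1})$.*

**Proof.** If $\dim K<d$ or $\operatorname{wd}_\Lambda(K)<1$, one hyperplane suffices. Otherwise $\operatorname{wd}(K,\cdot)$ is a norm whose successive minima on $\Lambda^*$ are at least 1. Let $\lambda_1,\dots,\lambda_k$ be those that are at most $\Gamma\kappa$, attained by linearly independent vectors $c_1,\dots,c_k$. Henk's inequality gives $\lambda_1\cdots\lambda_k=O(\kappa^k/i)$.

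The function $c_l^\top x$ takes at most $\lambda_l+1\le2\lambda_l$ values on $K\cap\Lambda$. Fixing these $k$ values covers $K\cap\Lambda$ by $O(\kappa^k/i)$ subspaces of dimension $d-k$. □

Write $\mathcal C(K)=\{c\in\mathbb Z^n:\operatorname{wd}(K,c)\le\Gamma\kappa\}$.

**Algorithm 4.1** *(Pump with feasible approximate projections).*

**Initialization.** If $\dim X<n$, run Algorithm 3.2 on $\operatorname{aff}X$ and stop. Otherwise project one integer point to obtain $s$. Set $K_0=X$, $W=\emptyset$ and $p=0$.

**WHILE** $|\mathcal C(K_p)|\le\kappa$:

1. Apply Lemma 4.1 to $K_p$, obtaining $K_{p+1}$.
2. Add to $W$ all $z\in K_p\cap\mathbb Z^n$ that satisfy (9) with $K=K_p$. Replace $p$ by $p+1$.

**Termination.** Cover $W\cup(K_p\cap\mathbb Z^n)$ by affine subspaces as in the proof below, and run Algorithm 3.2 on each of them. If no point is accepted, report infeasibility.

**Theorem 4.1.** *Let $n\ge2$. Under Assumption 4.1, Algorithm 4.1 finds a feasible point of (MINLP), or correctly reports that there is none, after*

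$$O\big(\kappa^{n-1}\log(\kappa R)\big)$$

*solver calls, all at distinct integer points. For $\kappa\le R$ this is $O(\kappa^{n-1}\log R)$.*

**Proof.** The case $\dim X<n$ follows from Theorem 3.1, so let $\dim X=n$.

If $\operatorname{vol}K_p<1$, some translate of $K_p$ misses $\mathbb Z^n$. Then $\operatorname{wd}(K_p,c)\le\omega\le\Gamma$ for some nonzero integer vector $c$, and $\mathcal C(K_p)$ contains $0,c,\dots,\kappa c$. So the loop ends after $N\le n\log_2R+1$ iterations, and it makes $O(\kappa^{n-1}\log R)$ calls. By Lemma 4.1, every zero lies in $W\cup K_N$. Together with Theorem 3.1, this gives correctness.

It remains to construct the cover. Since $|\mathcal C(K_N)|>\kappa$, Lemma 4.2 covers $K_N\cap\mathbb Z^n$ with weight $O(\kappa^{n-1})$. If $N=0$, then $W$ is empty, so suppose that $N\ge1$.

Let $K_{-1}\supseteq X$ be an axis-parallel cube of side greater than $\Gamma\kappa$. Put

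$$K_{p+\alpha}=(1-\alpha)K_p+\alpha K_{p+1},\qquad p=-1,\dots,N-1,\quad 0\le\alpha\le1.$$

The bodies $K_t$ decrease with $t$, and their width in each direction is continuous in $t$.

Let $c_1,\dots,c_I$ be the primitive vectors of $\mathcal C(K_{N-1})$, so that $I\le\kappa$. Let $t_i$ be the first $t$ with $\operatorname{wd}(K_t,c_i)=\Gamma\kappa$, and number the vectors so that $t_1\le\dots\le t_I$.

The vector in (9) can be taken primitive. Also, $\mathcal C(K_p)\subseteq\mathcal C(K_{N-1})$ for $p<N$, and $c_i\in\mathcal C(K_p)$ implies $K_p\subseteq K_{t_i}$. Therefore $W$ is contained in the union of the sections

$$K_{t_i}\cap\{x:c_i^\top x=a\},\qquad1\le i\le I,\quad a\in\mathbb Z,\quad|a-c_i^\top s|\le\Gamma.\tag{11}$$

Fix one such section. The vectors $c_1,\dots,c_i$ restrict to dual vectors of the lattice $\mathbb Z^n\cap c_i^\perp$, and the section has width at most $\Gamma\kappa$ for each of them. If $c_l$ and $c_{l'}$, with $l,l'\le i$, have the same restriction, then $c_l-c_{l'}=kc_i$ for an integer $k$, and

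$$|k|\,\Gamma\kappa=\operatorname{wd}(K_{t_i},c_l-c_{l'})\le2\Gamma\kappa .$$

So there are at least $i/5$ distinct restrictions. Lemma 4.2, in dimension $n-1$, covers the integer points of the section with weight $O(\kappa^{n-1}/i+\kappa^{n-2})$. Since $i\le\kappa$, this is $O(\kappa^{n-1}/i)$.

There are $O(1)$ sections (11) for each $i$. The whole cover thus has weight

$$O\Big(\kappa^{n-1}\sum_{i\le\kappa}1/i\Big)=O(\kappa^{n-1}\log\kappa).$$

By Theorem 3.1, searching it takes $O\big(\kappa^{n-1}\log\kappa\,(1+\log R/\log\kappa)\big)=O(\kappa^{n-1}\log(\kappa R))$ calls. □

**Remark 4.1** *(Relation to residuals).* Let $G$ be differentiable, $(\tilde x,\tilde y)\in S$, $\mu\ge0$ and $\varphi=\|\tilde x-\bar x\|>0$. Suppose that $Y$ is bounded and that the residuals (1) satisfy

$$\varphi\|u\|+\operatorname{diam}(Y)\|v\|+\|w\|_1\le\sigma\varphi,\qquad\sigma<1.\tag{12}$$

Put $\nu=(\tilde x-\bar x)/\varphi$. For $(x,y)\in S$, the gradient inequality for $\sum_j\mu_jG_j$ gives

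$$\|x-\bar x\|\ge\varphi+\nu^\top(x-\tilde x)\ge\varphi-\|u\|(\|x-\bar x\|+\varphi)-\operatorname{diam}(Y)\|v\|-\|w\|_1 .$$

Hence $\varphi\le\frac{1+\sigma}{1-\sigma}f(\bar x)$, which is a guarantee of the kind in Assumption 4.1. For pure integer problems, the assumption of [10] implies (12) at every iteration after the first. With continuous variables it has a distance between iterates in place of $\operatorname{diam}(Y)$, and we claim no implication. Assumption 4.1 itself involves no multipliers.

**Remark 4.2** *(Absolute errors).* Suppose that the solver returns $(\tilde x,\tilde y)\in S$ with only $\varphi\le\kappa f(\bar x)+\varepsilon$. Accept when $\varphi\le2\varepsilon$. Every other call then has $\varphi\le2\kappa f(\bar x)$, and the proofs apply with $2\kappa$. The same bound holds, independently of $\varepsilon$. The output is either a correct report of infeasibility, or an integer point $\bar x$ and a point $(\tilde x,\tilde y)\in S$ with $\|\bar x-\tilde x\|\le2\varepsilon$.

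**Remark 4.3** *(Unknown accuracy).* The inequality $\varphi\le\kappa f$ was used only to show that no zero is lost. The bounds on the number of calls hold without it. If $\kappa$ is unknown, run Algorithm 4.1 with the guesses $2,4,8,\dots$. The costs grow geometrically, so a feasible instance is still solved with $O(\kappa^{n-1}\log(\kappa R))$ calls. A bound on $\kappa$ is needed only to certify infeasibility.

## 5. Worst-case examples

We consider deterministic methods that know $X$ and $\kappa$, and learn about $G$ only through solver calls at points of $X\cap\mathbb Z^n$.

**Theorem 5.1.** *Let $X=[0,R]^n$ and $2\le\kappa\le R$. Any such method that finds a feasible point of every feasible instance needs, in the worst case,*

*(a) $\Omega(\kappa^n\log R/\log\kappa)$ calls under Assumption 3.1;*

*(b) $\Omega(\kappa^{n-1}\log R/\log\kappa)$ calls under Assumption 4.1, if $n\ge2$.*

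*Both bounds hold without continuous variables.*

**Proof.** We first describe an adversary that hides an integer point $z\in[0,R]^d$. If $\kappa\ge24\sqrt d$, put $b=\lfloor\kappa/(12\sqrt d)\rfloor$ and $J=\{0,\dots,b-1\}^d$. Otherwise put $b=2$ and $J=\{0,e_1\}$. Let

$$g=\lceil6\sqrt d\,b\rceil,\qquad k=\max\{1,\lfloor\log R/\log g\rfloor\}.$$

The candidates are the points $\sum_{l=0}^{k-1}g^l\zeta_l$ with digits $\zeta_l\in J$. They lie in $[0,R]^d$.

The adversary fixes the digits in the order $l=k-1,\dots,0$. At the start of stage $l$, the remaining candidates form $|J|$ clusters, one for each value of $\zeta_l$. Each cluster has diameter at most $g^l/6$, and different clusters are at least $2g^l/3$ apart.

At a query $x$, the adversary discards a remaining cluster nearest to $x$. It answers with the largest distance $\psi$ from $x$ to a candidate that is left. When only one cluster is left, the next stage begins.

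After the discard, every remaining candidate is at distance at least $g^l/3$ from $x$. In the first case the remaining candidates have diameter at most $\sqrt d\,bg^l$, so their distances from $x$ differ by a factor of at most $1+3\sqrt d\,b\le3\kappa/4$. In the second case a single cluster remains, and the factor is at most $3/2\le3\kappa/4$. Thus every remaining candidate $z$ satisfies

$$0<\|x-z\|\le\psi\le\tfrac34\kappa\|x-z\|\tag{13}$$

for all queries so far. At least two candidates remain until

$$k(|J|-1)=\Omega(\kappa^d\log R/\log\kappa)$$

queries have been made.

For (a), take $d=n$ and $G(x)=\|x-z\|^2$. By (13), the answers $\varphi=\psi$ satisfy Assumption 3.1 for every remaining $z$. A method that stops while two candidates remain is wrong for one of them.

For (b), take $d=n-1$ and write $x=(x',x_n)$. With $\varepsilon=1/(2\sqrt nR)$, let

$$S_z=\{x\in X:\varepsilon\|x'-z\|\le x_n\le1/2\}.$$

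The only integer point of $S_z$ is $(z,0)$. At a query with $x_n\ge1$, return the exact projection $(x',1/2)$, which does not depend on $z$. At a query with $x_n=0$, pass $x'$ to the adversary and return $(x',\varepsilon\psi)$. This point lies in $S_z$ for every remaining $z$.

The function $\varepsilon\|x'-z\|-x_n$ is $\sqrt{1+\varepsilon^2}$-Lipschitz and nonpositive on $S_z$. Hence $f(x',0)\ge\frac34\varepsilon\|x'-z\|$, and (13) gives $\varepsilon\psi\le\kappa f(x',0)$. So Assumption 4.1 holds, and we conclude as in (a). □

The sets $S_z$ can also be described by one continuously differentiable convex constraint, namely that the squared distance to $S_z$ is nonpositive.

## 6. Conclusions and final remarks

The inexact pump of Li and Liu avoids cycling for all residuals, but small residuals do not make its answer correct. With a different master step, any known approximation factor gives a correct answer. For fixed $n\ge2$ and $\kappa\ge2$, the bound on the number of subproblems falls from order $R^n$ to order $\log R$, which is optimal in the model of Sect. 5. The optimal exponent of $\kappa$ in that model is $n$ when only distances are returned, and $n-1$ when feasible projections are returned.

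A factor $\log\kappa$ remains between Theorem 4.1 and Theorem 5.1(b). Our constants grow quickly with $n$, so the bounds give no gain over enumeration for binary problems, and we have not tested the algorithms numerically. It would be useful to determine the best dependence on $n$, and to find a master step with the same guarantees that is as simple as a single mixed integer linear program.
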